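# Nonparametric Estimates of Regression Quantiles with Mixed Smoothness: When the Median Is Harder Than the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have a density bounded away from $0$ and $\infty$ on $[0,1]^d$, and let the conditional $\alpha$th quantile $\theta$ of $Y$ have dominating mixed Hölder smoothness $(p_1,\dots,p_d)$. The error density may vary arbitrarily with $X$. Near $0$ it is bounded above and below and is Hölder continuous at $0$ with exponent $\eta$, where $\eta=0$ means that no continuity is assumed. We show that the minimax risk for $D^u\theta(x_0)$ is $n^{-r+o(1)}$, where
$$r=\min\Big\{\min_j\frac{p_j-u_j}{2p_j+1},\ (1+\eta)\min_j\Big(1-\frac{u_j}{p_j}\Big)\min_j\frac{p_j}{2p_j+1}\Big\},$$
provided that $\eta=0$ or $\min_jp_j\ge3/2$. The first term is the exponent for a conditional mean. The second can be strictly smaller, even in additive models. For $\theta(x_0)$ itself the exponents agree, but the rates need not. If $\eta=0$ and at least six coordinates have the least smoothness, the risk is $n^{-r}$ times a factor whose logarithm has exact order $\sqrt{\log n}$. This holds even for a uniform design and bounded responses, where the mean costs at most a power of $\log n$.

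## 1. Introduction

Consider $n$ independent copies of a pair $(X,Y)$ with $X\in[0,1]^d$ and
$$Y=\theta(X)+\varepsilon,\qquad \Pr(\varepsilon\le0\mid X)=\alpha,$$
where $0<\alpha<1$ is fixed. Stone (1980, 1982) found the optimal rates for estimating a smooth conditional mean and its derivatives, and he asked whether the conditional median can be estimated equally well. Chaudhuri (1991) showed that it can, for isotropic Hölder classes and errors independent of $X$. His local Bahadur representation gives the reason: a local polynomial quantile fit is linear in the signs of the errors, up to a remainder of smaller order.

Later work extended this theory to errors depending on $X$ and to other estimates, under smoothness conditions on the conditional density [Kong, Linton and Xia (2010), Guerre and Sabbah (2012), Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019)]. Additive models were treated by Horowitz and Lee (2005) and Lee, Mammen and Park (2010). In these results the quantile has the same rate as the mean.

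Isotropic rates deteriorate quickly with $d$, so Stone's question matters especially for classes that avoid this deterioration. The standard ones are the classes with dominating mixed smoothness. They contain the additive models of Stone (1985) and allow interactions of every order. For the mean, their rates are univariate up to logarithms [Lin (2000), Neumann (2000)]. We ask Stone's question for these classes.

The question is different here because the optimal estimate of a mean is not local. Following Smolyak (1963), it combines averages over long thin rectangles through the point of interest. Along such a rectangle $\theta$ has oscillations too fine to be estimated. They cancel in an average, but they need not cancel in a quantile.

We obtain three results.

1. If the error density is merely bounded above and below near $0$, then $\theta$ can still be estimated uniformly at the univariate rate, up to a factor $\exp(C\sqrt{\log n})$ (Theorem 3.1).
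2. For derivatives we find the exact minimax exponent, both in that setting and, when all orders of smoothness are at least $3/2$, for Hölder error densities (Theorem 3.2). It can be strictly smaller than the exponent for the mean. The obstruction has the order of the remainder in Chaudhuri's representation.
3. In the first setting the factor $\exp(C\sqrt{\log n})$ is necessary, apart from the value of $C$, if six or more coordinates have the least smoothness (Theorem 3.3).

The lower bounds use error laws that depend on $X$. Section 2 describes the estimates and Section 3 states the theorems. Section 4 makes the comparison with the mean, Section 5 contains remarks and Section 6 the proofs.

## 2. Description of the estimates

For a vector $t$ write $[t]=t_1+\dots+t_d$. Inequalities between vectors are componentwise. Fix $p=(p_1,\dots,p_d)$ with positive entries. Let $k_j$ be the largest integer strictly below $p_j$, and put $k=\max_jk_j$ and $p_*=\min_jp_j$.

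Let $\Delta_{j,h}$ be the first difference with step $h$ in coordinate $j$. For $c>0$, the class $\Theta(p,c)$ consists of the functions $\theta$ on $[0,1]^d$ such that $D^v\theta$ is continuous for $v\le(k_1,\dots,k_d)$ and
$$\Big|\Big(\prod_{j\in e}\Delta_{j,h_j}D_j^{k_j}\Big)\theta(x)\Big|\le c\prod_{j\in e}|h_j|^{p_j-k_j}\qquad\text{for all }e\subseteq\{1,\dots,d\},$$
whenever the left side is defined. For empty $e$ this says $|\theta|\le c$.

The target is $T(\theta)=D^u\theta(x_0)$, where $x_0\in[0,1]^d$ and $u_j<p_j$ for all $j$. For $0\le\eta\le1$ set
$$s=\frac{p_*}{2p_*+1},\qquad a=\min_j\Big(1-\frac{u_j}{p_j}\Big),\qquad r_{\rm mean}=\min_j\frac{p_j-u_j}{2p_j+1},$$
$$r=\min\{r_{\rm mean},(1+\eta)as\}.$$

Given an integer base $b\ge2$, divide $[0,1]$ into $b^l$ equal intervals. Let $P^j_l$ be the Lebesgue orthogonal projection, acting in coordinate $j$, onto piecewise polynomials of degree at most $k$ on this partition. Put $P^j_{-1}=0$ and
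$$Q_t=\prod_{j=1}^d\big(P^j_{t_j}-P^j_{t_j-1}\big),\qquad t\in\{0,1,\dots\}^d.$$
A *cell of level* $l=(l_1,\dots,l_d)$ is a product of partition intervals with lengths $b^{-l_j}$. The volume of a cell $R$ is $|R|$. The loss is $H_\alpha(y)=|y|+(2\alpha-1)y$. Split the data into three parts of nearly equal size.

*Step 1: Fits on nested rectangles.* Take $b=\lceil\exp\sqrt{\log n}\,\rceil$, and let $J$ be the largest integer with $b^J\le n^{1/(2p_*+1)}$. Split the first part into nearly equal subsamples numbered $0,\dots,J$. We define a function $\hat\theta_R$ on each cell $R$ of each level $l\in\{0,\dots,J\}^d$, in order of increasing $[l]$.

For nonempty $e\subseteq\{j:l_j\ge1\}$, let $R_e\supset R$ be the cell whose level is lower by one in each coordinate of $e$. Let $P_e=\prod_{j\in e}P^j_{l_j-1}$, and define on $R$ the offset
$$o_R=\sum_e(-1)^{\#e+1}P_e\hat\theta_{R_e}.$$
Let $\mathcal V_R$ be the restriction to $R$ of the sum of the ranges of the $Q_t$ with $t\ge l$ and $[t]\le J$. If $[l]\le J$, let $\hat v$ minimize
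$$\sum H_\alpha\big(Y_i-o_R(X_i)-v(X_i)\big)\qquad\text{over } v\in\mathcal V_R,\ |v|\le c'.$$
The sum is over the points of subsample $[l]$ that lie in $R$, and $c'$ is a large constant depending on $d,p,c$. If $[l]>J$, put $\hat v=0$. Let $\hat\theta_R$ be $o_R+\hat v$ truncated to $[-c,c]$.

*Step 2: The estimate of $\theta$.* On each cell $R$ of level $(J,\dots,J)$, set $\tilde\theta_n=\prod_jP^j_J\,\hat\theta_R$.

*Step 3: The estimate of $T(\theta)$.* From now on use the base $b=2$. Differentiating within cells, we can write
$$D^uQ_t\theta(x_0)=2^{u\cdot t}|R_t|^{-1}I_t,\qquad I_t=\int_{R_t}\Omega_t\,\theta .$$
Here $R_t$ is the cell of level $(\max(t_j-1,0))_j$ containing $x_0$, and $\Omega_t$ is a known kernel bounded by a constant $C_\Omega$. Let
$$\mathcal T=\big\{t:\ 2^{-p\cdot t}\ge\max\big(n^{-(1+\eta)s},\,2^{[t]/2}n^{-1/2}\big)\big\}.$$
Define $\hat T_n$ as $\sum_{t\in\mathcal T}2^{u\cdot t}|R_t|^{-1}\hat I_t$, truncated to the range of $T$ over $\Theta(p,c)$. When $\eta=0$, take $\hat I_t=\int_{R_t}\Omega_t\tilde\theta_n$.

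*Step 4: The choice of $\hat I_t$ when $\eta>0$.* Let $\Pi=\sum Q_t$, summed over $2^{[t]}\le n^s$. Let $\mathcal V$ be its range, and put $\bar\theta=\Pi\tilde\theta_n$. Let $\Phi_t$ consist of the functions $v\in\mathcal V$ with $\sup_{R_t}|v|\le n^d$, truncated to $[-c'',c'']$ and set to zero off $R_t$. The constant $c''$ is specified in the proof. With
$$Z_i=\tfrac12n^s\,I\big(|Y_i-\bar\theta(X_i)|\le n^{-s}\big),$$
choose $\hat\phi\in\Phi_t$ to minimize
$$\hat{\mathcal B}(\phi)=\sup_{v\in\mathcal V,\ |v|\le1}\Big|\operatorname{ave}_2\{\phi(X_i)v(X_i)Z_i\}-\int_{R_t}\Omega_tv\Big|,$$
where $\operatorname{ave}_m$ is the average over the $m$th part of the data. Then set
$$\hat I_t=\int_{R_t}\Omega_t\bar\theta+\operatorname{ave}_3\big\{\hat\phi(X_i)\big[\alpha-I(Y_i\le\bar\theta(X_i))\big]\big\}.$$

## 3. Main theorems

Fix constants $c_1\ge1$, $c_2>0$, $0<f_-<1<f_+$ and $0<\rho<\min(\alpha,1-\alpha)$. These restrictions ensure that small perturbations of a uniform error law are allowed. The numbers $f_-$ and $f_+$ may be arbitrarily close to $1$.

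CONDITION 3.1. $X$ has a density $w$ with $1/c_1\le w\le c_1$ on $[0,1]^d$.

CONDITION 3.2. For every $x$, the conditional distribution function $F_x$ of $\varepsilon$ satisfies $F_x(0)=\alpha$. On $[-\rho,\rho]$ it has a density with $f_-\le f_x\le f_+$. If $\eta>0$, then also $|f_x(y)-f_x(0)|\le c_2|y|^\eta$ on that interval.

No regularity of $f_x$ in $x$ is required. Let
$$\mathcal R_n=\inf_{\hat T}\ \sup\ E\,|\hat T-T(\theta)|,$$
where the supremum is over all distributions that satisfy both conditions and have $\theta\in\Theta(p,c)$. All statements are for sufficiently large $n$, with positive constants that do not depend on $n$ or on the distribution.

THEOREM 3.1. *Under Conditions 3.1 and 3.2 with $\eta=0$, for every $d$, every $p$ and every $\theta\in\Theta(p,c)$,*
$$\Pr\Big(\sup_x|\tilde\theta_n(x)-\theta(x)|>n^{-s}e^{C\sqrt{\log n}}\Big)\le n^{-2}.$$

THEOREM 3.2 (The minimax exponent).

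(i) *For all $p$, $u$, $\eta\in[0,1]$ and $\epsilon>0$, we have $\mathcal R_n\ge n^{-r-\epsilon}$.*

(ii) *If $\eta=0$ or $p_*\ge3/2$, then $\mathcal R_n\le n^{-r}e^{C\sqrt{\log n}}$.*

THEOREM 3.3 (The extra factor is necessary). *Let $u=0$ and $\eta=0$, and suppose that $p_j=p_*$ for at least six indices $j$. Then*
$$n^{-s}e^{C^{-1}\sqrt{\log n}}\le\mathcal R_n\le n^{-s}e^{C\sqrt{\log n}}.$$

The lower bounds in Theorems 3.2 and 3.3 hold already when $X$ is uniform and the conditional density of $Y$ is supported on $[-\alpha,1-\alpha]$, where it lies between $f_-$ and $f_+$.

## 4. Some comparisons with the conditional mean

The first proposition is a standard benchmark, included for completeness.

PROPOSITION 4.1. *Let $X$ be uniform, let $E(Y^2\mid X)$ be bounded, and let the conditional mean belong to $\Theta(p,c)$. Its $u$th derivative at $x_0$ can be estimated with risk at most $n^{-r_{\rm mean}}(\log n)^C$.*

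PROOF. The average of $Y_i\Omega_t(X_i)I(X_i\in R_t)$ is unbiased for the corresponding $I_t$ and has variance at most $C|R_t|/n$. Use these estimates for all $t$ with $\sum_j(2p_j+1)t_j\le\log_2n$, and sum as in Step 1 of the proof of Theorem 3.2(ii). □

Put $a_j=1-u_j/p_j$ and $s_j=p_j/(2p_j+1)$. The exponent for the mean is $\min_j(a_js_j)$. For $\eta=0$, the exponent for a quantile is $(\min_ja_j)(\min_js_j)$. These agree exactly when one coordinate minimizes both factors. For $\eta>0$ and $p_*\ge3/2$, the exponents agree exactly when $(1+\eta)as\ge r_{\rm mean}$. This is always so if $\eta\ge1/(2p_*)$.

For example, take $p=(4,2)$ and $u=(1,0)$. The exponent for the mean is $1/3$. The exponent for the median is $3(1+\eta)/10$ when $0\le\eta\le1/9$.

PROPOSITION 4.2. *If $u$ has only one nonzero entry, Theorem 3.2 remains true with $\theta$ restricted to the additive members of $\Theta(p,c)$.*

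PROOF. For such $u$, every function used in the proof of Theorem 3.2(i) is additive. □

Thus a rough component of an additive quantile model can slow down the estimation of the derivative of a smooth one. The weak density condition does not by itself explain these losses, as the next result shows.

PROPOSITION 4.3. *Assume Conditions 3.1 and 3.2 with $\eta=0$. With probability tending to one:*

(i) *$\theta\in\Theta(p,c)$ can be estimated in $L_2$ with error at most $n^{-s}(\log n)^C$;*

(ii) *over an isotropic Hölder ball of order $q>[u]$, $T(\theta)$ can be estimated with error at most $Cn^{-(q-[u])/(2q+d)}\sqrt{\log n}$.*

PROOF. Apply Lemma 6.1 below with zero offset. For (i), use the whole cube, the base $2$, and the sum of the ranges of the $Q_t$ with $2^{[t]}\le n^{1/(2p_*+1)}$. Fact 6.1 bounds the approximation error. For (ii), use polynomials on a cube of side $n^{-1/(2q+d)}$ containing $x_0$, and the equivalence of norms on polynomials. □

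## 5. Discussion and remarks

1. For $0<\eta<1/2$, the remainder in Theorem 3.3 of Chaudhuri (1991), in dimension one and with smoothness $p_*$, is $n^{-(1+\eta)s}$ up to logarithms. The proof of our Theorem 3.2(i) shows that the roughest coordinate can conceal a signal of almost this height from every procedure. A smooth bump of this height has a $u$th derivative as large as $n^{-(1+\eta)as}$, which is the second term in $r$.

2. The upper bounds use several known tools. The decomposition into the $Q_t$ is that of hyperbolic cross approximation [Dũng, Temlyakov and Ullrich (2018)]. The offset is a blending sum in the sense of Gordon (1971). The weights in Step 4 are in the spirit of the balancing weights of Hirshberg and Wager (2021). Each stage of Step 1 loses a constant factor, while the base $b$ costs a fixed power of $b$ only once. Balancing $C^{\log n/\log b}$ against $b^C$ gives the factor in Theorem 3.1.

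3. Lower bounds from priors with matching moments are due to Lepski, Nemirovski and Spokoiny (1999). The comparison with an erasure channel in Lemma 6.2 follows Polyanskiy and Wu (2020). Hiding a value in a parity, and counting the probes needed to expose it, comes from cryptography [Ishai, Sahai and Wagner (2003), Duc, Dziembowski and Faust (2014)]. Mossel and Peres (2003) used secret sharing on trees. The overlapping rectangles in the proof of Theorem 3.3 resemble Bohr's construction in differentiation theory [see Saks (1935)]. As far as we know, it is new to alternate concealment with geometric amplification, so that each hidden signal conceals a larger one.

4. Some cases are not settled. We do not know whether Theorem 3.3 holds when two to five coordinates have the least smoothness. For $\eta>0$ and $p_*<3/2$, we do not prove in general that the exponent $r$ is attained. The lower bounds say nothing about errors independent of $X$. Finally, the constant in the lower bound of Theorem 3.3 is very small, and we make no claim that Step 4 is computationally efficient.

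## 6. Proofs of the theorems in Section 3

Constants $C$ never depend on $n$ or on the base $b$. The sign $\lesssim$ means inequality up to a factor $e^{C\sqrt{\log n}}$. We write $\|g\|_R^2=|R|^{-1}\int_Rg^2$.

FACT 6.1. Let $\theta\in\Theta(p,c)$.

(i) At any point, $|P_l^jg|$ is at most $C$ times the average of $|g|$ over the corresponding partition interval in coordinate $j$.

(ii) $\|Q_t\theta\|_\infty\le Cb^{[p]-p\cdot t}$, and $\theta=\sum_tQ_t\theta$.

(iii) For $b=2$, $|D^uQ_t\theta|\le C2^{-(p-u)\cdot t}$ and $T(\theta)=\sum_tD^uQ_t\theta(x_0)$.

(iv) If $g_1,\dots,g_d$ have bounded derivatives of orders $0,\dots,k+1$ and $0<h_j\le1$, then $\prod_jg_j(x_j/h_j)$ belongs to $\Theta(p,C\prod_jh_j^{-p_j})$.

Parts (i) and (iv) follow by scaling. For (ii), write $P_l-P_{l-1}=P_l(I-P_{l-1})(I-\mathsf T)$, where $\mathsf T$ takes the Taylor polynomial of degree $k_j$ on each interval of length $b^{-(l-1)}$. Then use the integral form of the Taylor remainder in every coordinate with $t_j\ge1$. The bound in (iii) is Markov's inequality for polynomials. The series have the stated sums because $D^u\prod_jP^j_l\theta(x)$ is an integral of $D^u\theta$ over the cell of $x$, against a signed measure of mass one and bounded variation.

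LEMMA 6.1. *Assume Conditions 3.1 and 3.2 and $|\theta|\le c$. Let $R$ be a rectangle, $o$ a fixed function on $R$ with $|o|\le C$, and $\mathcal V$ a space of bounded functions on $R$ of dimension $D\ge1$. Let $\hat g$ minimize the empirical $H_\alpha$ loss on $R$ over $\mathcal G=\{o+v:v\in\mathcal V,\ |v|\le c'\}$, using a sample of total size $n'\le n$. With probability at least $1-n^{-3}$,*
$$\|\hat g-\theta\|_R\le C\inf_{g\in\mathcal G}\|g-\theta\|_R+C\Big(\frac{D\log n}{n'|R|}\Big)^{1/2}.$$

PROOF. Let $L_g=I(X\in R)\{H_\alpha(Y-g(X))-H_\alpha(\varepsilon)\}$. Then $|L_g|\le2|g(X)-\theta(X)|$ on $R$, and
$$EL_g=2\int_R\int_0^{g(x)-\theta(x)}\{F_x(y)-\alpha\}\,dy\;w(x)\,dx .$$
Since $g-\theta$ is bounded, $EL_g$ lies between two constant multiples of $|R|\,\|g-\theta\|_R^2$. In particular $\operatorname{Var}L_g\le C\,EL_g$.

The set $\mathcal G$ has a $1/n$-net in the supremum norm of logarithmic size at most $CD\log n$. By Bernstein's inequality, with the stated probability,
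$$|\operatorname{ave}L_g-EL_g|\le\tfrac12EL_g+CD(\log n)/n'\qquad\text{for all }g\in\mathcal G.$$
Hence $EL_{\hat g}\le3\inf_gEL_g+CD(\log n)/n'$. □

PROOF OF THEOREM 3.1. Let $R$ have level $l$. Expanding the identity $\prod_j(I-P^j_{l_j-1})\theta=\sum_{t\ge l}Q_t\theta$ gives
$$\theta=\sum_e(-1)^{\#e+1}P_e\theta+v^*+\sum_{t\ge l,\ [t]>J}Q_t\theta,\qquad v^*=\sum_{t\ge l,\ [t]\le J}Q_t\theta. \tag{6.1}$$
By Fact 6.1(ii), the sum over $[t]>J$ is $\lesssim n^{-s}$ uniformly. By Fact 6.1(i), $\sum_{t\ge l}Q_t\theta$ and $o_R$ are bounded by constants. So $|v^*|\le c'$ for a suitable $c'$.

The operator $P_e$ averages over exactly those sides in which $R_e$ is longer than $R$. Fact 6.1(i) therefore gives
$$\|P_eg\|_R\le C\|g\|_{R_e},$$
with $C$ independent of $b$. Let $E_m$ be the largest value of $\|\hat\theta_R-\theta\|_R$ over cells with $[l]\le m$, and put $E_{-1}=0$. By (6.1), for $[l]=m$,
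$$\|o_R+v^*-\theta\|_R\le CE_{m-1}+\epsilon_n,\qquad\epsilon_n\lesssim n^{-s}.$$

If $m\le J$, apply Lemma 6.1 conditionally on the earlier subsamples. Since $\dim\mathcal V_R\le C(J+1)^db^J|R|$, the stochastic term is $\lesssim n^{-s}$. There are at most $n$ such cells. If $m>J$, then $\hat v=v^*=0$. Truncation does not increase the error. So, after enlarging $\epsilon_n$, with probability at least $1-n^{-2}$,
$$E_m\le C(E_{m-1}+\epsilon_n)\qquad\text{for all }m\le dJ.$$
As $J\le\sqrt{\log n}$, it follows that $E_{dJ}\lesssim n^{-s}$. Finally, by Fact 6.1,
$$|\tilde\theta_n-\theta|\le CE_{dJ}+\sum_{[t]>J}\|Q_t\theta\|_\infty\lesssim n^{-s}.\qquad\square$$

PROOF OF THEOREM 3.2(ii). Replacing $\eta$ by $\min\{\eta,1/(2p_*)\}$ enlarges the model and leaves $r$ unchanged. We may therefore assume that $1+\eta\le p_*$ when $\eta>0$.

*Step 1.* It suffices to show that, on an event of probability at least $1-1/n$ determined by the first two parts of the data, the conditional expectation of $|\hat I_t-I_t|$ is
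$$\lesssim|R_t|\,n^{-(1+\eta)s}+(|R_t|/n)^{1/2}\qquad\text{for all }t\in\mathcal T. \tag{6.2}$$
Indeed, for $t\in\mathcal T$,
$$u\cdot t\le(1-a)\,p\cdot t\le(1-a)(1+\eta)s\log_2n,$$
$$u\cdot t+\tfrac12[t]\le(\tfrac12-r_{\rm mean})\sum_j(2p_j+1)t_j\le(\tfrac12-r_{\rm mean})\log_2n .$$
So each of the $O(\log^dn)$ estimated terms has error $\lesssim n^{-r}$. For $t\notin\mathcal T$ we have $(p-u)\cdot t\ge r\log_2n$. By Fact 6.1(iii), the omitted terms sum to at most $Cn^{-r}\log^dn$. The exceptional event contributes $O(1/n)$, because $\hat T_n$ is bounded.

For $\eta=0$, (6.2) follows from Theorem 3.1. Now let $\eta>0$. Fix $t\in\mathcal T$, drop it from the notation, and write $\epsilon=n^{-s}$ and $\Delta=\theta-\bar\theta$. The definition of $\mathcal T$ gives $n|R|\ge\epsilon^{-2}$. On the event of Theorem 3.1, Fact 6.1 gives
$$\dim\mathcal V\lesssim\epsilon^{-1},\qquad\|\Delta\|_\infty+\|\Pi\Delta\|_\infty\lesssim\epsilon,\qquad\|\Delta-\Pi\Delta\|_\infty\lesssim\epsilon^{p_*}\le\epsilon^{1+\eta}. \tag{6.3}$$

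*Step 2.* Put $m(x)=w(x)f_x(0)$ and
$$\mathcal B(\phi)=\sup_{v\in\mathcal V,\ |v|\le1}\Big|\int_R(\phi m-\Omega)v\Big|.$$
We claim that $\mathcal B$ vanishes somewhere on $\Phi$ if $c''=2C_\Omega c_1/f_-$. Let $\Psi$ be the convex function with $\Psi(0)=0$ whose derivative is truncation to $[-c'',c'']$. The functional
$$v\mapsto\int_R\{\Psi(v)m-\Omega v\}$$
is at least $C_\Omega\int_R|v|-C$. So it has a minimizer $v^*\in\mathcal V$, and $\int_R|v^*|\le C$.

Since $s\ge1/3$, $R$ is a union of dyadic cubes of side at least $n^{-s}$ on which $v^*$ is a polynomial. Hence $\sup_R|v^*|\le n^d$. The first-order condition says that the truncation of $v^*$ has $\mathcal B=0$.

*Step 3.* By Condition 3.2 and (6.3), $|E(Z\mid X=x)-f_x(0)|\lesssim\epsilon^\eta$. The variables $\phi(X)v(X)Z$ are bounded by $C/\epsilon$ and have variance at most $C|R|/\epsilon$. The pairs $(\phi,v)$ have an $n^{-3}$-net of logarithmic size $\lesssim\epsilon^{-1}$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
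$$\sup_\phi|\hat{\mathcal B}(\phi)-\mathcal B(\phi)|\lesssim|R|\epsilon^\eta+\epsilon^{-1}(|R|/n)^{1/2}+(n\epsilon^2)^{-1}.$$
The last term is at most the middle one, because $n|R|\ge\epsilon^{-2}$. By Step 2, the same bound holds for $\mathcal B(\hat\phi)$.

Given the first two parts of the data, $\hat I$ has variance at most $C|R|/n$. Since $\alpha-F_x(-\Delta)=f_x(0)\Delta+O(|\Delta|^{1+\eta})$, its bias is
$$\int_R(\hat\phi m-\Omega)\Delta+O\big(|R|\,\|\Delta\|_\infty^{1+\eta}\big).$$
By (6.3), this is $\lesssim\epsilon\,\mathcal B(\hat\phi)+|R|\epsilon^{1+\eta}$ in absolute value. This proves (6.2). □

We turn to the lower bounds. Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ on $[-3/4,3/4]$ and to $0$ outside $(-1,1)$. Put $\kappa=\frac12\min(1-f_-,f_+-1)$.

Call a nonrandom measurable family of smooth functions $\psi_x$ *admissible* if each is supported in $[-\rho,\rho]$ and has $|\psi_x'|\le\kappa$. When $\eta>0$, we also require $\psi_x'$ to have $\eta$-Hölder constant at most $c_2/2$. A *coin* is a random variable with values $\pm1$.

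LEMMA 6.2. *For each $n$, let $\tau$ be a fair coin and $\theta$ a random member of $\Theta(p,c)$ with $\tau T(\theta)\ge\Delta_n$. Let $\psi$ be admissible, put*
$$\lambda(x)=\theta(x)-\psi_x(\theta(x)),$$
*and suppose that $|\theta|,|\lambda|\le U_n\to0$.*

*In the* reduced experiment *one observes a Poisson process on $[0,1]^d$ of intensity $C_\rho nU_n^2$, independent of $(\tau,\theta)$, and at each of its points $x$ a conditionally independent coin with mean $\lambda(x)/U_n$. Here $C_\rho$ is a fixed constant. If this experiment has mutual information at most $(\log2)/8$ with $\tau$, then $\mathcal R_n\ge\Delta_n/5$ for large $n$.*

PROOF. Let $X$ be uniform, and give $Y$ the conditional distribution function
$$\alpha+y-\psi_x(y)-\lambda(x)\varphi(y/\rho),\qquad-\alpha\le y\le1-\alpha. \tag{6.4}$$
For large $n$, its value at $\theta(x)$ is $\alpha$ and Condition 3.2 holds.

Put $\epsilon_0=\rho/(2\|\varphi'\|_\infty)$. Expression (6.4) is affine in $\lambda(x)$ and is a distribution function when $\lambda(x)$ is replaced by $\pm\epsilon_0$. So $Y_i$ can be simulated from $X_i$ and a coin $\xi_i$ with mean $\lambda(X_i)/\epsilon_0$. Write $\xi_i$ as the product of a coin $\zeta_i$ with mean $\lambda(X_i)/U_n$ and an independent coin with mean $\vartheta=U_n/\epsilon_0$.

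Multiplication by an independent coin of mean $\vartheta$ reduces mutual information by a factor at least $\vartheta^{-2}$. This is the strong data processing inequality for the binary symmetric channel [Ahlswede and Gács (1976)]. So if $\mathcal O$ consists of the design and all other observations,
$$I(\tau;\xi_i\mid\mathcal O)\le\vartheta^2I(\tau;\zeta_i\mid\mathcal O).$$
The right side is the information from seeing $\zeta_i$ with probability $\vartheta^2$ and nothing otherwise. Making this replacement for one $i$ after another can only increase the total information.

Start with a Poisson number of observations with mean $2n$. The replacements then give the reduced experiment with $C_\rho=2/\epsilon_0^2$. By Fano's inequality, every guess of $\tau$ errs with probability at least $1/4$. The Poisson number is at least $n$ with probability tending to one. Hence the sign of any estimate based on $n$ observations differs from $\tau$ with probability at least $1/5$. □

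The next lemma gives a random function that can be joined smoothly across cells while concealing a shift at every point.

LEMMA 6.3. *For every integer $K\ge1$ there are finite sets $\mathcal A_0,\mathcal A_1\subset\mathbb R^2$, numbers $a_0,\varsigma>0$, and laws $\pi_{i,\tau}$ on $\mathcal A_i$ for $\tau=\pm1$, with the following properties.*

(i) *If $(y,\ell)$ has law $\pi_{i,\tau}$, the joint moments of $(y,\ell-\tau a_0)$ up to order $K$ do not depend on $\tau$.*

(ii) *For each $\beta\in[0,1]$ there are a real number $\omega$ and a smooth, compactly supported function $\Gamma$, taken from a finite list, such that*
$$\Gamma\big(\beta y+(1-\beta)y'+\delta\big)=\omega\ell+(1-\omega)\ell'$$
*for all $(y,\ell)\in\mathcal A_0$, $(y',\ell')\in\mathcal A_1$ and $|\delta|\le\varsigma$.*

PROOF. Give each set $\binom{K+2}2$ points, with all coordinates of both sets algebraically independent over the rationals. The map from weights on $\mathcal A_i$ to moments of order at most $K$ is then a linear bijection. For small $a_0$, the moments of the uniform law translated by $(0,\tau a_0)$ therefore belong to a probability law $\pi_{i,\tau}$ on $\mathcal A_i$. This proves (i).

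Fix $0<\beta<1$. If two distinct pairs of points give the same value of $\beta y+(1-\beta)y'$, then
$$\frac{y_1'-y_2'}{y_1-y_2}=-\frac{\beta}{1-\beta}.$$
By algebraic independence, this ratio determines the two pairs. So there is at most one such coincidence. Since $\ell_1-\ell_2\ne\ell_1'-\ell_2'$, we can choose $\omega$ to give both pairs the same value of $\omega\ell+(1-\omega)\ell'$. For $\beta\in\{0,1\}$ take $\omega=\beta$.

In every case, $\omega\ell+(1-\omega)\ell'$ is a function of $\beta y+(1-\beta)y'$. Extend it to a smooth $\Gamma$ that is constant near each of these finitely many values. The same $\omega$ and $\Gamma$ work for nearby $\beta$ and small $\delta$. Compactness of $[0,1]$ gives (ii). □

PROOF OF THEOREM 3.2(i). For a coordinate $j$ and $0<h\le1$, let
$$G_h(x)=\Big(\frac{x_j-x_{0j}}h\Big)^{u_j}\varphi\Big(\frac{x_j-x_{0j}}h\Big)\prod_{i\ne j}(x_i-x_{0i})^{u_i}.$$
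Then $|G_h|\le1$, $T(G_h)\ge h^{-u_j}$ and $h^{p_j}G_h\in\Theta(p,C)$. Below, $c_0$ is a small constant.

*Step 1.* Take $j$ attaining $r_{\rm mean}$, and let $h=n^{-1/(2p_j+1)}$, $\psi=0$ and $\theta=\tau c_0h^{p_j}G_h$. The reduced experiment has a point in the support of $G_h$ with probability at most $Cc_0^2$. Lemma 6.2 gives $\mathcal R_n\ge C^{-1}n^{-r_{\rm mean}}$.

*Step 2.* It remains to treat the case $(1+\eta)as<r_{\rm mean}$. Take $j$ attaining $a$. Then $u_j\ge1$ and $p_j>p_*$. Let $z$ denote a coordinate of smoothness $p_*$. Fix $0<\epsilon<1$ and $K\ge2/\epsilon$, and put
$$h_*=n^{-(1+\epsilon)/(2p_*+1)},\qquad A=c_0h_*^{p_*},\qquad A'=c_0A^{1+\eta},\qquad h^{p_j}=A^{1+\eta}.$$
Given $\tau$, draw independent pairs $(y_i,\ell_i)$ from $\pi_{i\bmod2,\,\tau}$. For $i\le z/h_*\le i+1$, let
$$V(z)=\beta y_i+(1-\beta)y_{i+1},\qquad\beta=\varphi(z/h_*-i).$$
Let $\Gamma_z$ and $\omega_z$ be supplied by Lemma 6.3 for this combination, with $\omega_z$ the weight of $\ell_i$. Define
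$$\theta(x)=AV(z)+\tau a_0A'G_h(x),\qquad\psi_x(y)=A'G_h(x)\,\Gamma_z(y/A).$$
For small $c_0$, we have $\theta\in\Theta(p,c)$, the family $\psi$ is admissible, and $a_0A'/A\le\varsigma$. Consequently
$$\lambda(x)=AV(z)-A'G_h(x)\big\{\omega_z(\ell_i-\tau a_0)+(1-\omega_z)(\ell_{i+1}-\tau a_0)\big\}.$$
This is a linear form, with nonrandom coefficients, in the two vectors $(y_m,\ell_m-\tau a_0)$, $m=i,i+1$.

Take $U_n=CA$. The joint law of the coins in the reduced experiment is determined by the expectations of products of their means. By Lemma 6.3(i), this law does not depend on $\tau$ unless some index $m$ is involved in more than $K$ observations. That event has probability at most
$$Ch_*^{-1}(CnA^2h_*)^{K+1}\le Cn^2(Cn^{-\epsilon})^{K+1}\to0.$$
Since $V$ does not depend on $x_j$, we have $\tau T(\theta)\ge a_0c_0A^{(1+\eta)a}$. Lemma 6.2 gives $\mathcal R_n\ge C^{-1}n^{-(1+\epsilon)r}$, and $\epsilon$ is arbitrary. □

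PROOF OF THEOREM 3.3. The upper bound is contained in Theorem 3.2(ii). For the lower bound we build a function with about $\sqrt{\log n}$ generations. Each generation is carried by many thin rectangles, on which the preceding generation conceals it. The rectangles share a very small intersection. There their contributions add up to a signal large enough to conceal the next generation.

*Step 1: The geometry.* Assume that $p_1=\dots=p_6=p_*$, and write $x'=(x_1,\dots,x_5)$ and $z=x_6$. Let $L$ be a large integer, fixed in Step 3, and put
$$K=14(L+1),\qquad M=\binom{L+4}4,\qquad g=16(K+1).$$
Redefine $J=\lfloor c_3\sqrt{\log n}\rfloor$, and let
$$\gamma=2^{-J},\qquad B=\gamma^{-5(L+1)},\qquad\Lambda=\gamma^{-1/10},\qquad v=(\Lambda/n)^{1/(2p_*+1)}.$$
Take $c_3=c_3(L,p_*)$ so small that $v\le\gamma^LB^{-J}$ for large $n$. For $t=0,\dots,J$, put $h_t=B^{t-J}$ and define $\varrho_t$ by $\varrho_t^5\gamma^Lh_t=v$. Then $\varrho_0\le1$ and $\varrho_{t+1}=\gamma^{L+1}\varrho_t$. Set
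$$G_t(x')=\sum_{[l]=L}\ \prod_{j=1}^5\varphi\Big(\frac{x_j-x_{0j}}{\varrho_t\gamma^{l_j}}\Big),$$
where the sum is over the $M$ nonnegative integer vectors $l$ with $[l]=L$. Three properties are immediate.

- $G_t=M$ at $x_0'$ and on the support of $G_{t+1}$.
- The support of $G_t$ has volume at most $Cv/h_t$.
- The set $\{G_t>1\}$ has volume at most $C\gamma v/h_t$.

The last holds because $G_t>1$ requires two terms $l\ne l'$ to be positive, and $\sum_j\max(l_j,l_j')\ge L+1$.

Let $\beta$ be smooth with values in $[0,1]$, equal to $0$ outside $(0,K+1)$ and to $1$ on $[\frac12,K+\frac12]$. For signs $\sigma_{t,i}=\pm1$, $i\in\mathbb Z$, define
$$V_t(z)=\sum_i\sigma_{t,i}\,\beta(z/h_t-i),\qquad A_t=c_0v^{p_*}g^{t-J},\qquad\theta(x)=\sum_{t=0}^JA_tG_t(x')V_t(z).$$
By Fact 6.1(iv), $\theta\in\Theta(p,c)$ if $c_0$ is small.

At each $z$, the nonzero weights in $V_t$ are $K$ ones and at most one other. So $|V_t|\le K+1$. The *window* $W_t(z)=\{i:\beta(z/h_t-i)\ge\frac12\}$ is an interval of $K$ or $K+1$ integers, and
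$$\Big|V_t(z)-\sum_{i\in W_t(z)}\sigma_{t,i}\Big|\le\tfrac12. \tag{6.5}$$

We give every sign of generation $J$ the value $\tau$. Then
$$\tau\theta(x_0)\ge MA_J\Big(K-\frac{K+1}{g-1}\Big)\ge A_J=c_0\,n^{-s}2^{sJ/10}. \tag{6.6}$$
This is the required separation.

*Step 2: The prior.* Generation $t$ is drawn from generation $t+1$ as follows. Call an interval $I=\{i,\dots,i+K-1\}$ a *block*, and put
$$v_I=V_{t+1}(ih_t)/(K+1).$$
Propose each block independently with probability $1/K$. A proposed block is *active* if it meets no other proposed block. Each block is active with the same probability $q\ge e^{-2}/K$.

Given the active blocks, the signs in an active block $I$ have density $1+v_I\prod_{i\in I}\sigma_{t,i}$ with respect to the uniform law. Different active blocks are independent, and the remaining signs are independent and fair.

Write $E_t$ for expectation given the generations above $t$, and $\chi_S=\prod_{i\in S}\sigma_{t,i}$. The construction has two properties.

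- **(P1)** Families of signs whose index sets are at mutual distance greater than $3K$ are conditionally independent.
- **(P2)** $E_t\chi_S=0$ unless $S$ is a disjoint union of blocks. In that case $E_t\chi_S$ is a nonrandom multiple of the product of their $v_I$. For a single block it equals $qv_I$.

For a window $W$ of generation $t$, define a label $\ell_W$. If $\#W=K$, let $\ell_W=\chi_W$. If $\#W=K+1$, let $\ell_W$ be $\chi_W\operatorname{sgn}(\sum_{i\in W}\sigma_{t,i})$ minus its mean under the uniform law.

In both cases $|\ell_W|\le2$, and $\ell_W$ depends only on the sum of the signs in $W$. Since $K$ is even, $\ell_W$ is unchanged when all signs are reversed. In its expansion in the $\chi_S$, the one or two blocks contained in $W$ have a common coefficient. This coefficient is either $1$ or $\binom K{K/2}2^{-K}\ge(2K)^{-1/2}$.

Put $\mu_W=E_t\ell_W$. By (P2), there is a number
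$$0<c_W\le e^2K(K+1)\sqrt{2K}$$
such that $c_W\mu_W$ is the average of $V_{t+1}(ih_t)$ over the left endpoints $i$ of these blocks.

*Step 3: The error laws.* Given $x$, let $t$ be the largest index with $G_t(x')>0$. Put $\psi_x=0$ if there is no such index, if $t=0$, or if $G_t(x')>1$. Otherwise let $W=W_{t-1}(z)$. If $M\ge8g(K+1)$, then
$$\Big|\frac{\theta(x)}{MA_{t-1}}-V_{t-1}(z)\Big|\le\frac{K+1}{g-1}+\frac{g(K+1)}M\le\frac14. \tag{6.7}$$
Let $\Gamma(y)=\sum_m\ell_W(m)\varphi(y-m)$, where $m$ ranges over the possible sums of the signs in $W$. These sums are spaced by $2$. Define
$$\psi_x(y)=A_tG_t(x')\,c_W\,\Gamma\big(y/(MA_{t-1})\big).$$
Then $|\psi_x'|$ is at most an absolute constant times $K^{7/2}/M$. Since $M\ge L^4/24$, we can fix $L$ so that (6.7) holds and $\psi$ is admissible for large $n$. From now on constants may depend on $L$.

By (6.5) and (6.7), $\psi_x(\theta(x))=A_tG_t(x')c_W\ell_W$. Therefore
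$$\lambda(x)=\sum_{t'<t}MA_{t'}V_{t'}(z)+A_tG_t(x')\{V_t(z)-c_W\mu_W\}+A_tG_t(x')\,c_W(\mu_W-\ell_W). \tag{6.8}$$
The expression in braces is a linear form in the signs of generation $t$. Its coefficients have absolute sum at most $C/B$, because $\beta$ is Lipschitz and $h_{t-1}/h_t=1/B$. Wherever $\psi_x=0$, we have $\lambda(x)=\theta(x)$.

*Step 4: Probes.* We have written $\lambda(x)$ as a combination of single signs and of variables $(\mu_W-\ell_W)/4\in[-1,1]$. The coefficients are nonrandom and have absolute sum at most $U_n=CA_J$.

A coin of the reduced experiment can thus be generated by selecting one term, with probability $|\text{coefficient}|/U_n$, and tossing a coin whose mean is that variable times the sign of the coefficient. If no term is selected, the coin is fair. We disclose the selected terms, which can only increase the information.

Selecting a sign of generation $t$ is a *direct probe* of generation $t$. Selecting a window of generation $t$ is a *window probe* of generation $t$. The *site* of either is $\lfloor z/h_t\rfloor\in\{0,\dots,B^{J-t}-1\}$. The numbers of probes of different kinds, generations and sites are independent Poisson variables, independent of the signs.

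Recall that $nU_n^2v\le C\Lambda$. A direct probe of generation $t$ can arise in three ways: from the set $\{G_t>1\}$, from the braces in (6.8), or, when $t=0$, from the set $\{0<G_0\le1\}$. So the mean number of direct probes at a site is at most
$$C\Lambda(\gamma+B^{-1}+g^{-J})\le\nu:=C'\Lambda\gamma .$$
Window probes of generation $t$ arise on the support of $G_{t+1}$. Their mean number at a site is at most $\nu':=C'\Lambda/B$.

*Step 5: A sufficient condition for concealment.* Fix the positions and kinds of all probes. We define multisets $D_t$ of sites, whose members are called *requests*. Let $D_0$ consist of the direct probes of generation $0$.

Given $D_t$, take its requests together with the window probes of generation $t$. Join two of them if their sites differ by at most $7K$, and call the connected components *clusters*. A cluster with $e$ window probes and $j$ requests is *harmless* if $e=0$ and $j<K$, or if $e=1$ and $j\le1$. Otherwise it is *harmful*, and its *degree* is $e+\lfloor(e+j)/K\rfloor$.

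The multiset $D_{t+1}$ consists of the direct probes of generation $t+1$ and of further requests from the harmful clusters. A harmful cluster with leftmost site $i$ adds as many requests as its degree, all at the site $\lfloor i/B\rfloor$.

Let $N_0=\lceil\log n\rceil$, so that $7KN_0+2K\le B$ for large $n$. We claim that *if all clusters have fewer than $N_0$ members and $D_J$ is empty, the law of the coins does not depend on $\tau$.*

Let $\mathcal P_t$ be the linear span of the products obtained by choosing, for each request in $D_t$, either the factor $1$ or one sign $\sigma_{t,i}$ with $i$ within $2K$ of its site. Fix a subset of the probes. Let $\mathsf d_t$ and $\mathsf w_t$ be the products of the means of its direct probes and of its window probes of generation $t$. Put
$$\mathsf F_0=\mathsf d_0,\qquad\mathsf F_{t+1}=\mathsf d_{t+1}\,E_t(\mathsf F_t\,\mathsf w_t).$$
Then $\mathsf F_J$ is the expectation, given $\tau$, of the product of the coins in the subset. It is enough to show that $\mathsf F_t\in\mathcal P_t$ for all $t$, since $\mathcal P_J$ contains only constants.

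This is clear for $t=0$. For the induction step, take a monomial of $\mathsf F_t$. By (P1), the expectation factors over clusters. Up to a constant, each factor has the form
$$E_t\Big[\chi_S\prod_W(\mu_W-\ell_W)\Big], \tag{6.9}$$
with $\#S\le j$ and at most $e$ windows.

For a harmless cluster, (6.9) is constant. With no window this follows from (P2). With one window and $S$ empty, it follows from the definition of $\mu_W$. With one window and $\#S=1$, the integrand involves only $\chi_{S'}$ with $\#S'$ odd, and these have expectation zero by (P2).

For a harmful cluster, expand the product in (6.9). A term with $e'$ labels involves at most $j+(K+1)e'$ signs of generation $t$. By (P2), the expectation of this part has degree at most $e'+\lfloor(j+e')/K\rfloor$ in the $v_I$. Each remaining $\mu_W$ has degree one. So the degree of (6.9) in the $v_I$ is at most the degree of the cluster.

All blocks that occur start within $B$ of the leftmost site $i$ of the cluster. Their $v_I$ are therefore linear in signs of generation $t+1$ within $2K$ of $\lfloor i/B\rfloor$. A direct probe also reads a sign within $2K$ of its site. Thus $\mathsf F_{t+1}\in\mathcal P_{t+1}$, and the claim follows.

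*Step 6: The probability of concealment.* Let $\delta=\gamma^{1/2}$. We show by induction that
$$\Pr(D_t\supseteq S)\le\delta^{\#S}\qquad\text{for every finite multiset }S. \tag{6.10}$$
A Poisson variable with mean $\mu$ is at least $m$ with probability at most $\mu^m$. As $\nu\le\delta$ for large $n$, (6.10) holds for $t=0$.

Assume (6.10) for $t$, and fix a site of generation $t+1$. A *source* at this site is either a direct probe or a possible harmful cluster that would send its requests there. A direct probe has degree one and weight $\nu$. A cluster has weight $(\nu')^e\delta^j$.

The set $D_t$, the window probes of generation $t$ and the direct probes of generation $t+1$ are independent. Hence the probability that given sources all occur, on distinct requests and probes, is at most the product of their weights.

There are at most $B(16K)^{e+j}$ possible clusters with given $e$ and $j$. Indeed, there are $B$ choices for the leftmost site, at most $8K$ for each later site, and two kinds for each member. The degree is at most $e+(e+j)/4$. Put
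$$x_1=16K\nu'\delta^{-5/4},\qquad x_2=16K\delta^{3/4}.$$
Both tend to zero. A harmful cluster has $e\ge2$, or $e=1$ and $j\ge2$, or $e=0$ and $j\ge K$. Summing geometric series,
$$\Sigma:=\sum_{\rm sources}\text{weight}\cdot\delta^{-\text{degree}}\le\frac\nu\delta+4B\big(x_1^2+x_1x_2^2+x_2^K\big).$$
The four terms are bounded by constant multiples of
$$\gamma^{2/5},\qquad\gamma^{5(L+1)-29/20},\qquad\gamma^{1/40},\qquad\gamma^{(L+1)/4}.$$
So $\Sigma\le1/2$ for large $n$, uniformly in $t$.

If $D_{t+1}$ has at least $m\ge1$ requests at the site, then some nonempty sequence of sources with total degree at least $m$ occurs there. The products of weights, summed over all such sequences, total at most
$$\delta^m\sum_{i\ge1}\Sigma^i\le\delta^m.$$
Multiplying over the sites of $S$ proves (6.10) for $t+1$.

Generation $J$ has one site, so $\Pr(D_J\ne\emptyset)\le\delta\to0$. Every generation has at most $B^J\le n$ sites. By (6.10) and the same counting, the probability that some cluster has $N_0$ or more members is at most
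$$Jn\{8K(\delta+\nu')\}^{N_0}\to0.$$
By Step 5, the information about $\tau$ in the reduced experiment tends to zero. Lemma 6.2 and (6.6) give $\mathcal R_n\ge\frac15c_0n^{-s}2^{sJ/10}$, which is the required lower bound. □
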